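# Proximal Splitting Meets Cutting Planes

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance reduced splitting methods evaluate the proximal operator of each penalty once per stochastic gradient. For non-separable penalties these evaluations can dominate the cost. Acceleration brings their number down to about $\sqrt\kappa$, where $\kappa$ is the condition number, and this is optimal for general finite sums. We show that for linear models the optimal number is $\kappa^{1/3}$, up to logarithmic factors. Our method handles any smooth convex loss and any convex penalty, keeps the $n+\kappa$ gradient complexity of SAGA, and makes sparse stochastic updates without separability assumptions. If the terms of the sum depend on $s$ directions on average, the bound is $(s\kappa)^{1/3}$. A second, $\beta$-Lipschitz penalty adds $\beta/\sqrt{\mu\varepsilon}$ proximal calls at accuracy $\varepsilon$ and strong convexity $\mu$, and leaves the gradient complexity unchanged. We prove matching lower bounds on the proximal calls of all randomized algorithms, even those that know the smooth term completely.

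## 1 Introduction

Variance reduced methods such as SAGA (Defazio et al., 2014) and ProxSVRG (Xiao and Zhang, 2014) minimize an average of $n$ smooth functions with about $n+\kappa$ stochastic gradients. Pedregosa, Fatras and Casotto (2019) extended them to several non-smooth terms through the three operator splitting of Davis and Yin (2017). Their method, VR-TOS, calls every proximal operator at every iteration. Its sparse variant requires one penalty to be block separable, and they point out that the cost of the other need not reflect the sparsity of the data.

On sparse data a gradient touches a few coordinates, whereas a proximal call may require a singular value decomposition or a flow computation. It is therefore natural to ask how many proximal calls a variance reduced method needs.

To our knowledge the best available bound is $\sqrt\kappa$. The instances that make this bound tight have terms that are curved in many directions. In contrast, a term of a linear model is curved in one direction, and a sparse term in only a few.

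Our **main contribution** is to determine the number of proximal calls for such problems. We give a method, variance reduced cutting plane splitting (VR-CPS), that needs $\widetilde O(\kappa^{1/3})$ calls for linear models, and we show that the exponent cannot be lowered. The method replaces the multiplier update of a splitting scheme by a center of gravity step. The rest of the paper has three parts.

- *Method.* §2 presents VR-CPS, its sparse implementation and its extension to many penalties.
- *Analysis.* After related work in §3, §4 states the upper and lower bounds.
- *Proofs.* All proofs are in the appendices.

### 1.1 Definitions and notation

We write $\|x\|_M^2=\langle x,Mx\rangle$, $t_+=\max\{t,0\}$ and $B_\phi(y,x)=\phi(y)-\phi(x)-\langle\nabla\phi(x),y-x\rangle$. The orthogonal projection onto a subspace $V$ is $P_V$. The notation $\widetilde O$ hides logarithmic factors.

A *gradient call* returns the value and gradient of one term of the finite sum. A *proximal call* to $\phi$ takes $y$ and $\gamma>0$ and returns

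$$z=\operatorname{prox}_{\gamma\phi}(y)=\arg\min_x\Big\{\phi(x)+\tfrac1{2\gamma}\|x-y\|^2\Big\},$$

along with $\phi(y)$ and $\phi(z)$. The *cut* of this call is the affine function $\phi(z)+\langle (y-z)/\gamma,\cdot-z\rangle$. It is a minorant of $\phi$.

A *center* of a probability density is a point $v$ such that every closed half-space containing $v$ has mass at least $1/4$. The mean of a log-concave density is a center (Lemma 2).

## 2 Methods

We study the problem

$$\boxed{\ \min_{x\in\mathbb R^p}\ \mathcal P(x)=f(x)+g(x)+h(x),\qquad f=\psi+\frac\mu2\|\cdot\|^2,\quad \psi=\frac1n\sum_{i=1}^n\psi_i\ }\tag{OPT}$$

Each $\psi_i$ is convex and $L$-smooth, and $\kappa=L/\mu$. The convex terms $g$ and $h$ are accessed by proximal calls. The term $g$ is arbitrary, while $h$ is $L_h$-smooth or $\beta$-Lipschitz, and may be zero. The method also receives a number $K_0$ and a matrix $\Sigma$ that describe the curvature of $\psi$ (Assumption 2).

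**States.** A *state* is a list of affine minorants $\ell_i\le\psi_i$, $a_g\le g$ and $a_h\le h$. With $\ell=\frac1n\sum_i\ell_i$, its *model* is

$$\mathcal M=\ell+a_g+a_h+\tfrac\mu2\|\cdot\|^2\le\mathcal P .$$

The *point* of the state is the minimizer $x=-(\nabla\ell+\nabla a_g+\nabla a_h)/\mu$ of $\mathcal M$. Its *value* is $\mathcal D=\mathcal M(x)$, and its *gap* is $G=\min\mathcal P-\mathcal D\ge0$. The slopes $\nabla \ell_i$ play the role of the memory table in SAGA.

A round makes one proximal call to each penalty, using a guess $v=(v_g,v_h)\in\mathbb R^{2p}$ of the dual solution. It then makes a sequence of stochastic updates.

> **Algorithm 1: Round$(v,K)$**
>
> Let $(\ell_i^0,a_g^0,a_h^0)$ be the current state and $x^0$ its point. Set $\gamma=1/(\mu K)$, $m=2n+4\kappa$, $\theta=2n/m$ and $B=\lceil m/K\rceil$. Draw $J$ uniformly from $\{1,\dots,B\}$.
>
> 1. For $\phi\in\{g,h\}$, compute $z_\phi=\operatorname{prox}_{\gamma\phi}(x^0+\gamma v_\phi)$ and its cut $b_\phi$.
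> 2. For $j=1,\dots,B$:
>    - *Mix.* Among the states
>      $$\big(\ell_i^0+w_0(\ell_i-\ell_i^0),\ \ a_g^0+w_g(b_g-a_g^0),\ \ a_h^0+w_h(b_h-a_h^0)\big),\quad w\in[0,1]^3,$$
>      move to one of largest value. Let $x^j$ be its point.
>    - *Sample.* With probability $m/(KB)$, draw $i$ uniformly and set
>      $$\ell_i\leftarrow(1-\theta)\ell_i+\theta\big[\psi_i(x^j)+\langle\nabla\psi_i(x^j),\cdot-x^j\rangle\big].$$
> 3. Keep the final state and return the residual $r=(x^J-z_g,\ x^J-z_h)$.

We will show that a round that makes little progress in expectation approximately separates $v$ from the dual solution, with a margin, along the direction $r$. A classical splitting method would move $v$ along $r$. We instead keep a density of candidate dual solutions and penalize those on the wrong side.

> **Algorithm 2: Stage$(\tau)$**
>
> Set $K=\big\lceil K_0+\sqrt{L_h/\mu}+\beta/\sqrt{\mu\tau}\big\rceil$, $\sigma^2=\mu K\tau/4$ and $C=\operatorname{diag}(\Sigma,I)$. Let $\rho_1=\mathcal N(u^0,\sigma^2C)$, where $u^0=(\nabla a_g,\nabla a_h)$ is read from the current state.
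>
> For $t=1,\dots,1000K$:
>
> 1. Let $v_t$ be a center of $\rho_t$, and let $r_t=\text{Round}(v_t,K)$.
> 2. Set $c_t(u)=\big(1-\langle u-v_t,r_t\rangle/\tau\big)_+$ and $\rho_{t+1}\propto e^{-c_t}\rho_t$.

Every $\rho_t$ is log-concave, because each $c_t$ is convex.

**The method VR-CPS.** Given $x_0$, build the initial state as follows. Let $\ell_i$ be the tangent of $\psi_i$ at $x_0$. Let $a_h$ be the cut of $\operatorname{prox}_{h/\mu}(x_0)$, and let $a_g$ be the cut of $z=\operatorname{prox}_{g/\mu}(-(\nabla\ell+\nabla a_h)/\mu)$. This state has point $z$, and its gap is at most the computable number $\Delta=\mathcal P(z)-\mathcal D$.

For an accuracy $\varepsilon<\Delta$ and a failure probability $\zeta\le1/2$, put

$$\Lambda=\lceil\log_2(\Delta/\varepsilon)\rceil,\qquad \nu=\lceil\log_2(\Lambda/\zeta)\rceil .$$

For $l=1,\dots,\Lambda$, run Stage$(2^{-l}\Delta)$ a total of $\nu$ times. Return the point of the final state.

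### 2.1 Sparse updates

The value of the state indexed by $w$ in the Mix step is an affine function of $w$ minus

$$\tfrac1{2\mu}\big\|-\mu x^0+w_0\nabla(\ell-\ell^0)+w_g\nabla(b_g-a_g^0)+w_h\nabla(b_h-a_h^0)\big\|^2 .$$

Mix is therefore a quadratic program in three variables. Its coefficients are the intercepts of the minorants and the inner products of these four vectors. Only the vector $\nabla(\ell-\ell^0)$ changes during a round.

We store the differences $\ell_i-\ell_i^0$ and their average with one common scalar factor. Mix multiplies this factor by $w_0$. If $w_0=0$, it clears the entries written since the last clearing and resets the factor to one. Sample reads and changes only the coordinates on which $\psi_i$ depends, and updates the inner products on those coordinates.

An inner step thus costs $O(1)$ plus, in amortized terms, the number of coordinates of the sampled term. Dense vector operations occur only a constant number of times in Algorithm 1. Neither block separability nor a scaled proximal operator is needed. Appendix D discusses the computation of centers.

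### 2.2 Extension to an arbitrary number of proximal terms

Consider $f+\sum_{j=1}^k g_j$, where $g_j$ is convex and $\beta_j$-Lipschitz. Following Pedregosa et al. (2019), introduce copies $X=(X_1,\dots,X_k)$ with mean $\overline X$. Let $g$ be the indicator of $X_1=\dots=X_k$, and let $h(X)=\sum_jg_j(X_j)$.

Use the smooth terms $\psi_i(\overline X)$ and the quadratic $\frac\mu{2k}\|X\|^2$. This gives an instance of (OPT) with $\beta^2=\sum_j\beta_j^2$ and strong convexity $\mu/k$. The condition number and the number of directions on which each term depends are unchanged.

## 3 Related work

Table 1 compares the closest results.

| Method | Gradient calls | Proximal calls |
|---|---|---|
| SAGA, ProxSVRG, dense VR-TOS | $n+\kappa$ | $n+\kappa$ |
| Minibatch Katyusha (Allen-Zhu, 2018) | $n+\sqrt{n\kappa}$ | $\sqrt\kappa$ |
| **VR-CPS** (Corollary 1) | $n+\kappa$ | $\kappa^{1/3}$ |
| **Accelerated VR-CPS**, $\kappa\ge n$ (Corollary 2) | $\sqrt{n\kappa}$ | $\sqrt\kappa/n^{1/6}$ |
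| **Lower bound** (Corollary 3) | unlimited | $\kappa^{1/3}$ |

*Table 1: Worst-case complexity for linear models with an arbitrary $g$ and $h=0$. Logarithmic factors are omitted.*

Mishchenko and Richtárik (2019) combine variance reduction with sampling of the proximal terms, and Sadiev et al. (2026) accelerate three operator splitting. Gradient sliding (Lan, 2016) counts the calls to different terms separately. ProxSkip (Mishchenko et al., 2022) and its variance reduced version (Malinovsky et al., 2022) skip proximal calls, with a square-root dependence on the condition number. Square-root lower bounds in related oracle models are due to Arjevani and Shamir (2015) and Woodworth and Srebro (2016). They place no restriction on the rank of the terms.

For *quadratic* objectives, conjugate gradients pays additively for a few large eigenvalues (Axelsson and Lindskog, 1986). This yields a cube root of the trace (Spielman and Woo, 2009). Liu et al. (2023) obtain spectrum-dependent rates for quadratics and for functions with a Lipschitz Hessian. For convex problems with a low-dimensional block, Gladin et al. (2021) nest an accelerated method inside a cutting plane method, so the two costs multiply. We obtain the additive bound with a non-quadratic loss, a non-smooth penalty and stochastic gradients.

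Several of our tools are borrowed. The Sample step is the damped MISO update of Lin et al. (2015), a relative of SDCA (Shalev-Shwartz and Zhang, 2013). Mix is the aggregation step of bundle methods (Kiwiel, 1983), and Du et al. (2015) also split a sum using affine minorants. The center of gravity method goes back to Levin and Newman; see Bertsimas and Vempala (2004), and Gilad-Bachrach et al. (2004) for centers of posterior densities. Lemma 3 is the comparison argument of Kakade and Ng (2004). Our lower bound adapts the idea of Braverman et al. (2020) that the unexplored part of a random instance is a smaller random instance.

## 4 Analysis

We first bound the cost of VR-CPS in terms of $K_0$. We then evaluate $K_0$ for the problems of interest and give matching lower bounds.

**Assumption 1: Regularity.** We have $\mu>0$, each $\psi_i$ is convex and $L$-smooth, and $g$ is proper, closed and convex. The function $h:\mathbb R^p\to\mathbb R$ is convex. It is either $L_h$-smooth, in which case we set $\beta=0$, or $\beta$-Lipschitz, in which case we set $L_h=0$.

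**Assumption 2: Curvature profile.** We know a number $K_0\ge1$ and a symmetric matrix $\Sigma\succeq I$ such that

$$\log\det\Sigma\le K_0,\qquad B_\psi(y,x)\le\tfrac{\mu K_0^2}{2}\|y-x\|_\Sigma^2\quad\text{for all }x,y .$$

Assumption 2 always holds with $\Sigma=I$ and $K_0=\max\{1,\sqrt\kappa\}$. We denote the solution of (OPT) by $x^\star$.

**Upper bounds.**

**Theorem 1.** *Under Assumptions 1 and 2, the output $x$ of VR-CPS satisfies $\frac\mu2\|x-x^\star\|^2\le\varepsilon$ with probability at least $1-\zeta$. The expected number of gradient calls is $O((n+\kappa)\Lambda\nu)$. The number of proximal calls is*

$$O\Big(\nu\Lambda\big(K_0+\sqrt{L_h/\mu}\big)+\nu\,\frac{\beta}{\sqrt{\mu\varepsilon}}\Big).$$

We say that the sum has *average rank* $s$ if $\psi_i(x)=\psi_i(P_ix)$ for known orthogonal projections $P_i$ with $\frac1n\sum_i\operatorname{rank}P_i=s$. Linear models $\psi_i(x)=l_i(\langle a_i,x\rangle)$ have $s=1$, however dense the data. For general sparse terms, one can take $s$ to be the average support size.

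**Corollary 1 (Cube root).**

*(a) If the sum has average rank $s$, Theorem 1 holds with $K_0=\max\{1,(s\kappa)^{1/3}\}$.*

*(b) Suppose $B_\psi(y,x)\le\frac12\|y-x\|_H^2$ for a known $H$ with eigenvalues $L\ge\lambda_1\ge\dots\ge\lambda_p\ge\lambda_{p+1}:=0$. Then Theorem 1 holds with*

$$K_0=1+\min_{0\le k\le p}\Big\{k\log(1+\kappa)+\sqrt{\lambda_{k+1}/\mu}\Big\}.$$

The next result removes strong convexity, and also gives a variant with accelerated gradient complexity. Gradient calls are counted in expectation.

**Corollary 2.** *Let $h=0$ and let the sum have average rank $s\ge1$. Each of the following can be achieved with probability at least $1-\zeta$.*

*(a) If $\psi+g$ has a minimizer of norm at most a known $R$, an $\varepsilon$-minimizer of $\psi+g$ is found with $\widetilde O(1+(sLR^2/\varepsilon)^{1/3})$ proximal calls and $\widetilde O(n+LR^2/\varepsilon)$ gradient calls.*

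*(b) If $\kappa\ge n$ and a bound $R\ge\|x^\star\|$ is known, the accuracy of Theorem 1 is reached with $\widetilde O((sn)^{1/3}\sqrt{\kappa/n})$ proximal calls and $\widetilde O(\sqrt{n\kappa})$ gradient calls.*

Part (a) is a rate of $\widetilde O(1/t^3)$ in the number $t$ of proximal calls.

**Lower bounds.** One family of instances covers all three terms of Theorem 1. Here $\mu=1$, and other values follow by scaling.

**Theorem 2.** *Let $d\ge1300$, let $p\ge2d+4$, and let $S\subset\mathbb R^p$ be a subspace of dimension $d+2$. Let $\varphi$ be either $400d^2\|\cdot\|^2$ or $\sqrt{10d}\,\|\cdot\|$. There is a distribution over proper closed convex functions $g$ with the following property for the problem*

$$\min_x\ \tfrac12\|x\|^2+\varphi(P_Sx)+g(x).$$

*Every randomized algorithm that knows $S$ and $\varphi$, and makes fewer than $\lfloor d/1300\rfloor$ proximal calls to $g$, returns with probability at least $0.7$ a point $\hat x$ with*

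$$\|\hat x-x^\star\|\ge\tfrac12\|x^\star\|\qquad\text{and}\qquad\tfrac12\|\hat x-x^\star\|^2>\tfrac1{25d}.$$

**Corollary 3.** *Even with unlimited gradient calls, randomized algorithms need in the worst case*

*(a) $\Omega((s\kappa)^{1/3})$ proximal calls for sums of average rank $s=O(\sqrt\kappa)$, and in particular $\Omega(\kappa^{1/3})$ for least squares with two nonzero features per sample;*

*(b) $\Omega(\min_k\{k+\sqrt{\lambda_{k+1}/\mu}\})$ proximal calls over the convex functions with $B_\psi(y,x)\le\frac12\|y-x\|_H^2$, for every fixed $H$;*

*(c) $\Omega(\sqrt{L_h/\mu})$ proximal calls for smooth $h$, and $\Omega(\beta/\sqrt{\mu\varepsilon})$ for Lipschitz $h$.*

*Each bound holds once the quantity in it exceeds an absolute constant.*

### 4.1 Discussion

**Optimality.** Up to logarithms, no term in the proximal complexity of Corollary 1 can be improved. When $\kappa=O(n)$, the gradient count is also optimal up to logarithms, since it amounts to logarithmically many passes over the data. In all four datasets of the main experiments of Pedregosa et al. (2019), $\kappa$ is within a factor of 30 of $n$.

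**Feature frequencies.** For sparse terms, Corollary 1(b) applies with $H=L\operatorname{diag}(\pi_j)$, where $\pi_j$ is the fraction of terms that involve coordinate $j$. This is $L\mathbf D^{-1}$ for the reweighting matrix $\mathbf D$ of sparse VR-TOS with singleton blocks. The rate proved for that method deteriorates with the rarest feature. Our bound only improves when features become rarer.

**Linear convergence without a smooth penalty.** Measured in gradient calls, VR-CPS converges linearly, up to the factor $\nu$, even when both penalties are non-smooth. The sublinear cost falls entirely on the proximal calls, where Corollary 3(c) shows it is unavoidable.

**Limitations.** These are results on oracle complexity. The method needs $\mu$, $L$ and function values, and its constants are large. Computing a center takes polynomial time but costs more than a multiplier update, so running time can improve only when proximal calls are expensive. We report no experiments.

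## 5 Future work

For $\kappa\gg n$, we do not know whether $\widetilde O(\sqrt{n\kappa})$ sparse stochastic steps and $\widetilde O(\kappa^{1/3})$ proximal calls can be achieved together. It would also be useful to replace the center by a cheap quasi-Newton update, and to learn $\Sigma$ during the run.

---

# Supplementary material

**Outline.** Appendix A collects three general facts. Appendix B proves the upper bounds and Appendix C the lower bounds. Appendix D discusses implementation and is not used in the proofs.

## Appendix A Basic properties

**Lemma 1.** *Let $\phi\ge0$ be differentiable, with $B_\phi(y,x)\le\frac12\|y-x\|_M^2$ for all $x,y$, where $M\succ0$. Then $\|\nabla\phi(x)\|_{M^{-1}}^2\le2\phi(x)$.*

*Proof.* At $y=x-M^{-1}\nabla\phi(x)$ we have $0\le\phi(y)\le\phi(x)-\frac12\|\nabla\phi(x)\|^2_{M^{-1}}$. ∎

**Lemma 2** (Grünbaum's inequality; see Lovász and Vempala, 2007). *Under a log-concave density, every closed half-space containing the mean has mass at least $1/e$.*

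**Lemma 3.** *Let $\rho=\mathcal N(u^0,\sigma^2C)$ with $C\succeq I$, let $c\ge0$ be measurable, and let $\xi$ be a standard Gaussian vector. For every $u^\star$,*

$$-\log\int e^{-c}\,d\rho\ \le\ \mathbb E\,c(u^\star+\sigma\xi)+\frac12\log\det C+\frac{\|u^\star-u^0\|_{C^{-1}}^2}{2\sigma^2}.$$

*Proof.* Let $Q=\mathcal N(u^\star,\sigma^2I)$. Jensen's inequality applied to $\mathbb E_Q[e^{-c}\,d\rho/dQ]$ bounds the left side by $\mathbb E_Qc+\mathrm{KL}(Q\|\rho)$. The divergence equals the last two terms of the statement plus $\frac12\operatorname{tr}(C^{-1}-I)$, which is non-positive. ∎

## Appendix B Iteration complexity analysis

Since $f$ and $h$ are finite everywhere, there is a pair $u^\star=(u_g^\star,u_h^\star)\in\partial g(x^\star)\times\partial h(x^\star)$ with

$$\nabla f(x^\star)+u_g^\star+u_h^\star=0. \tag{1}$$

We fix one such pair. Lemma 4 locates $u^\star$ in an ellipsoid, and Lemma 5 shows that each round gives an approximate cut with a margin. Lemma 6 combines the two.

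### B.1 Preliminaries

**Lemma 4 (The gap controls both solutions).** *Consider a state with point $x$ and gap $G$, and let $u^0=(\nabla a_g,\nabla a_h)$. If $K\ge\max\{K_0,\sqrt{L_h/\mu}\}$, then*

$$\tfrac\mu2\|x-x^\star\|^2\le G,\qquad\|u^\star-u^0\|_{C^{-1}}^2\le8\mu K^2G+16\beta^2 .$$

*Proof.* Since $\mathcal M(x^\star)=\mathcal D+\frac\mu2\|x-x^\star\|^2$, we have

$$G=(\psi-\ell)(x^\star)+(g-a_g)(x^\star)+(h-a_h)(x^\star)+\tfrac\mu2\|x-x^\star\|^2. \tag{2}$$

All four terms are non-negative, which gives the first claim.

Put $d_\psi=\nabla\psi(x^\star)-\nabla\ell$, $d_\mu=\mu(x^\star-x)$, and $d_\phi=u_\phi^\star-\nabla a_\phi$ for $\phi\in\{g,h\}$. By (1) and the formula for $x$, these four vectors sum to zero. Lemma 1 and Assumption 2 give

$$\|d_\psi\|_{\Sigma^{-1}}^2\le2\mu K^2(\psi-\ell)(x^\star).$$

We also have

$$\|d_h\|^2\le2L_h(h-a_h)(x^\star)+4\beta^2 .$$

For smooth $h$ this is Lemma 1. For Lipschitz $h$ it holds because every affine minorant of $h$ has a slope of norm at most $\beta$. Using $\Sigma\succeq I$,

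$$\|u^\star-u^0\|_{C^{-1}}^2=\|d_g\|_{\Sigma^{-1}}^2+\|d_h\|^2\le3\|d_\psi\|_{\Sigma^{-1}}^2+3\|d_\mu\|^2+4\|d_h\|^2 .$$

The second claim follows from (2), $K\ge1$ and $L_h\le\mu K^2$. ∎

**Lemma 5 (Progress or separation).** *No step of Round$(v,K)$ decreases the value. Let $\delta$ be the total increase of the value in the round, and $G^+$ the final gap. There is a random variable $E\ge0$ such that*

$$\langle u^\star-v,r\rangle\ \ge\ G^++\frac{\|r\|^2}{2\gamma}-E,\qquad \mathbb E[E]\le3K\,\mathbb E[\delta]. \tag{3}$$

*The expectations are conditional on everything before the round.*

*Proof.* Let $\mathcal M^j$ and $\mathcal D^j$ be the model and value just after the $j$-th Mix, and let $F^j=(\psi-\ell)(x^j)\ge0$ at that moment. The index $0$ refers to the start of the round.

*Mix.* The current state is among the candidates, so the value does not decrease. The value is a concave quadratic in $w$. Its partial derivatives are the differences $\ell-\ell^0$ (taken before the step) and $b_\phi-a_\phi^0$, evaluated at the point of the candidate state. The optimality conditions on $[0,1]^3$ therefore show that the new state satisfies

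$$\ell(x^j)\ge\ell^0(x^j),\qquad a_\phi(x^j)\ge\max\{a_\phi^0(x^j),\,b_\phi(x^j)\}. \tag{4}$$

In particular $\mathcal D^j=\mathcal M^j(x^j)\ge\mathcal M^0(x^j)$, which reads

$$\tfrac\mu2\|x^j-x^0\|^2\le\mathcal D^j-\mathcal D^0. \tag{5}$$

*Sample.* Adding an affine function $A$ to $\mathcal M^j$ changes its minimum by $A(x^j)-\|\nabla A\|^2/(2\mu)$. Write $F_i=(\psi_i-\ell_i)(x^j)$. By Lemma 1 and $\theta\kappa/n\le1/2$, updating term $i$ increases the value by

$$\frac\theta nF_i-\frac{\theta^2}{2\mu n^2}\|\nabla\psi_i(x^j)-\nabla\ell_i\|^2\ \ge\ \frac\theta n\Big(1-\frac{\theta\kappa}n\Big)F_i\ \ge\ \frac{F_i}m .$$

The update occurs with probability $m/(KB)$, and the $F_i$ have average $F^j$. The expected increase at step $j$ is thus at least $F^j/(KB)$. Since $J$ is uniform and independent of the steps,

$$\mathbb E[F^J]\le K\,\mathbb E[\delta]. \tag{6}$$

*Separation.* Add the subgradient inequalities at $x^\star$ for $f(x^J)$, $g(z_g)$ and $h(z_h)$, and use (1). This gives

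$$\mathcal P(x^\star)\le f(x^J)+g(z_g)+h(z_h)+\langle u^\star,r\rangle .$$

The cut $b_\phi$ has slope $v_\phi+(x^0-z_\phi)/\gamma$. By (4),

$$\mathcal D^J\ge f(x^J)-F^J+g(z_g)+h(z_h)+\langle v,r\rangle+\frac1\gamma\sum_{\phi}\langle x^0-z_\phi,r_\phi\rangle .$$

Since $r_\phi=x^J-z_\phi$, we have $2\langle x^0-z_\phi,r_\phi\rangle\ge\|r_\phi\|^2-\|x^J-x^0\|^2$. Subtracting the two displays yields

$$G^+\le\mathcal P(x^\star)-\mathcal D^J\le F^J+\langle u^\star-v,r\rangle-\frac{\|r\|^2}{2\gamma}+\frac{\|x^J-x^0\|^2}{\gamma}.$$

By (5), the last term is at most $2\delta/(\gamma\mu)=2K\delta$. Take $E=F^J+2K\delta$ and apply (6). ∎

### B.2 Proof of Theorem 1

**Lemma 6 (One stage).** *If Stage$(\tau)$ starts from a state with gap at most $2\tau$, then with probability at least $1/2$ it ends with gap at most $\tau$.*

*Proof.* Let $T=1000K$, and let $E_t$ and $\delta_t$ be the variables of Lemma 5 in round $t$. The value never exceeds $\min\mathcal P$, so $\sum_t\delta_t\le2\tau$. Therefore

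$$\mathbb E\sum_tE_t\le6K\tau. \tag{7}$$

Fix a realization of the stage whose final gap exceeds $\tau$. We bound $Z=\int\exp(-\sum_tc_t)\,d\rho_1$ from both sides. Both bounds hold for this fixed realization, so no independence is needed.

The set $\{u:\langle u-v_t,r_t\rangle\le0\}$ has $\rho_t$-mass at least $1/4$, and $c_t\ge1$ on it. Hence

$$\int e^{-c_t}d\rho_t\le1-\tfrac14(1-e^{-1})\le e^{-1/7}.$$

The product of these integrals is $Z$, so $-\log Z\ge T/7$.

All gaps in this realization exceed $\tau$. For a standard Gaussian vector $\xi$, (3) gives

$$\tau\,c_t(u^\star+\sigma\xi)\le E_t+\Big(-\sigma\langle\xi,r_t\rangle-\frac{\|r_t\|^2}{2\gamma}\Big)_+ .$$

Write $-\langle\xi,r_t\rangle=\|r_t\|Y$ with $Y$ standard normal. Maximizing over $\|r_t\|$ bounds the last term by $\gamma\sigma^2Y_+^2/2$, whose mean is $\gamma\sigma^2/4=\tau/16$. Thus

$$\mathbb E_\xi\,c_t(u^\star+\sigma\xi)\le E_t/\tau+1/16 .$$

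The choice of $K$ ensures $\beta^2\le\mu K^2\tau$. Lemma 4 then gives $\|u^\star-u^0\|_{C^{-1}}^2\le32\mu K^2\tau=128K\sigma^2$. Moreover $\log\det C\le K$. By Lemma 3,

$$\frac T7\le-\log Z\le\frac1\tau\sum_tE_t+\frac T{16}+\frac K2+64K .$$

With $T=1000K$, this forces $\sum_tE_t\ge15K\tau$. By (7) and Markov's inequality, that event has probability at most $2/5$. ∎

*Proof of Theorem 1.* The gap starts at most $\Delta$ and never increases. Suppose it is at most $2^{-(l-1)}\Delta$ when level $l$ begins. By Lemma 6, it exceeds $2^{-l}\Delta$ after the $\nu$ stages of this level with probability at most $2^{-\nu}\le\zeta/\Lambda$. A union bound shows that the final gap is at most $\varepsilon$ with probability at least $1-\zeta$. Lemma 4 then gives the bound on the distance.

A round makes $m/K$ gradient calls in expectation, so a stage makes $1000m$. A stage also makes $2000K$ proximal calls. Initialization takes $2n$ gradient calls and $O(1)$ proximal calls. Sum over the stages. The terms $\beta/\sqrt{\mu2^{-l}\Delta}$ form a geometric series with sum $O(\beta/\sqrt{\mu\varepsilon})$. ∎

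### B.3 Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* (a) Since $\psi_i=\psi_i\circ P_i$, we have $B_{\psi_i}(y,x)\le\frac L2\|P_i(y-x)\|^2$. So $B_\psi(y,x)\le\frac12\|y-x\|_H^2$ with $H=\frac Ln\sum_iP_i$, whose trace is $Ls$. Take $\Sigma=I+H/(\mu K_0^2)$. Then $H\preceq\mu K_0^2\Sigma$ and

$$\log\det\Sigma\le\frac{\operatorname{tr}H}{\mu K_0^2}=\frac{s\kappa}{K_0^2}\le K_0 .$$

(b) For the minimizing $k$, let $\Pi$ project onto the top $k$ eigenvectors of $H$, and take $\Sigma=I+\kappa\Pi$. Then $\log\det\Sigma=k\log(1+\kappa)\le K_0$ and $H\preceq\lambda_{k+1}I+L\Pi\preceq\mu K_0^2\Sigma$. ∎

*Proof of Corollary 2.* We first bound $\Delta$. When $h=0$, the map $y\mapsto\operatorname{prox}_{g/\mu}(-\nabla\psi(y)/\mu)$ is $\kappa$-Lipschitz. It sends $x_0$ to $z$ and fixes $x^\star$. Hence

$$\Delta=B_\psi(z,x_0)\le\tfrac L2(1+\kappa)^2\|x_0-x^\star\|^2. \tag{8}$$

(a) Consider (OPT) with $\mu=\varepsilon/R^2$. Its solution has norm at most $R$. Start from $x_0=0$ and compute $x$ with $\|x-x^\star\|^2\le\varepsilon/(L+\mu)$. One proximal gradient step of size $1/(L+\mu)$ gives a point $x^+$ with

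$$\mathcal P(x^+)-\mathcal P(x^\star)\le\tfrac{L+\mu}2\|x-x^\star\|^2\le\varepsilon/2 .$$

Removing the quadratic term costs at most $\mu R^2/2=\varepsilon/2$. The counts follow from Corollary 1(a) and (8).

(b) Let $\mathcal E(y)=\min_x\{\frac nL\mathcal P(x)+\frac12\|x-y\|^2\}$. This function is $1$-smooth and $\frac n{2\kappa}$-strongly convex, and its minimizer is $x^\star$. Its gradient is $y-\operatorname{prox}_{(n/L)\mathcal P}(y)$. After a linear term is absorbed into $g$, computing this gradient is an instance of (OPT) with condition number at most $n$. It therefore costs $\widetilde O(n)$ gradient calls and $\widetilde O((sn)^{1/3})$ proximal calls.

We use Proposition 2 of Schmidt et al. (2011). On a $1$-smooth convex function, $t$ accelerated gradient steps from $y_0$, with gradient errors of norm at most $\eta$, reach suboptimality at most

$$2\big(\|y_0-x^\star\|+t(t+1)\eta\big)^2/(t+1)^2 .$$

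Suppose $\|y_0-x^\star\|\le R$. Take $N=\lceil12\sqrt{\kappa/n}\rceil$ and $\eta=R/(N(N+1))$. Strong convexity then gives $\|y_N-x^\star\|\le R/2$. The same bound keeps all query points within $O(R\sqrt{\kappa/n})$ of $y_0$, and we abort if this fails. Starting each inner solve at its query point, (8) shows that its ratio $\Delta/\varepsilon$ is polynomial in $\kappa$ and $n$. Restart logarithmically many times with $R$ halved, and take a union bound over the inner solves. ∎

## Appendix C Lower bounds

### C.1 Proof of Theorem 2

Choose a subspace $V\perp S$ of dimension $d+2$ and a unit vector $e\in V$. We work in $V\oplus S$, since the remaining coordinates play no role. Let $A_V$ and $A_S$ be independent $d\times(d+2)$ standard Gaussian matrices acting on $V$ and $S$. Define

$$W=\ker[A_V\ A_S],\qquad N=W\cap V=\ker A_V,\qquad g=\imath_W-\langle e,\cdot\rangle,$$

where $\imath_W$ is the indicator of $W$. The subspace $W$ is uniformly distributed, with dimension $d+4$ and codimension $d$. The subspace $N$ is a uniformly distributed plane in $V$.

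We show that $x^\star$ is close to $x^\circ=P_Ne$, and then that few calls reveal little about $N$.

**Step 1: location of the solution.** Put $\lambda=(A_VA_V^\top)^{-1}A_Ve$ and $\eta=-A_S^\top\lambda\in S$. Then $e-x^\circ=A_V^\top\lambda$, so $e-x^\circ-\eta\in W^\perp$. For $x\in W$ it follows that

$$\mathcal P(x)-\mathcal P(x^\circ)=\tfrac12\|x-x^\circ\|^2+\varphi(P_Sx)-\langle\eta,P_Sx\rangle .$$

Taking $x=x^\star$ gives $\|x^\star-x^\circ\|^2\le2\varphi^*(\eta)$, where $\varphi^*$ is the Fenchel conjugate.

A $d\times d$ Wishart matrix with $d+2$ degrees of freedom has expected inverse $I$. By rotation invariance,

$$\mathbb E\|\eta\|^2=(d+2)\,\mathbb E\|\lambda\|^2=\mathbb E\operatorname{tr}(A_VA_V^\top)^{-1}=d .$$

So $\|\eta\|^2\le10d$ with probability at least $0.9$. On this event, $2\varphi^*(\eta)\le1/(80d)$ for both choices of $\varphi$.

The variable $\|x^\circ\|^2$ has law $\mathrm{Beta}(1,d/2)$, so $\Pr(\|x^\circ\|^2\le y)=1-(1-y)^{d/2}\le yd/2$. Hence, with probability at least $0.8$,

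$$\|x^\circ\|^2\ge\frac1{5d}\qquad\text{and}\qquad\|x^\star-x^\circ\|\le\frac14\|x^\circ\|. \tag{9}$$

**Step 2: what the calls reveal.** Fix the randomness of the algorithm. We have $\operatorname{prox}_{\gamma g}(y)=P_W(y+\gamma e)$, so each call amounts to one product with $P_W$.

Let $R_t$ be the span of the first $t$ queried vectors and their images. It is invariant under $P_W$, and the action of $P_W$ on it is known. We may therefore assume that the next query is a unit vector $y\in R_t^\perp$.

For $t<d$, conditionally on the first $t$ answers, $W_t=W\cap R_t^\perp$ is uniform among the subspaces of $R_t^\perp$ with dimension $d+4-t$ and codimension $d-t$. This follows by induction. A query reveals one direction $P_Wy$ of $W_t$ and one direction $y-P_Wy$ orthogonal to $W_t$. Rotations of $R_t^\perp$ that fix both directions preserve the answer and the law of $W_t$.

The returned function values add no information. Indeed, membership in $W$ is known for vectors in $R_t$, and a vector outside $R_t$ that is determined by the answers almost surely lies outside $W$.

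Define

$$U_t=R_t\cap W^\perp,\qquad V_t=P_{R_t^\perp}(V\cap U_t^\perp),\qquad N_t=P_{R_t^\perp}N .$$

The answers determine $U_t$ and $V_t$. A vector $x\in V\cap U_t^\perp$ satisfies $P_{R_t}x\in W$, so it belongs to $W$ exactly when $P_{R_t^\perp}x\in W_t$. Hence

$$N_t=W_t\cap V_t .$$

The space $V\cap U_t^\perp$ has dimension at least $d+2-t$, and the kernel of $P_{R_t^\perp}$ on it lies in $N$. So $\dim V_t\ge d-t$. The conditional law of $N_t$ is invariant under rotations of $V_t$, and $\dim N_t\le2$. Therefore the next query $y$ satisfies

$$\mathbb E\|P_{N_t}y\|^2\le\frac2{d-t}. \tag{10}$$

**Step 3: the plane $N$ stays hidden.** Let $x_t=P_{R_t^\perp}x^\circ\in N_t\subset W$. Passing from $R_t$ to $R_{t+1}$ removes only the component of $x_t$ along $P_Wy$. Thus

$$\|x_t\|^2-\|x_{t+1}\|^2=\frac{\langle x_t,y\rangle^2}{\|P_Wy\|^2}\le\chi_t\|x^\circ\|^2,\qquad\chi_t:=\frac{\|P_{N_t}y\|^2}{\|P_Wy\|^2}\le1 .$$

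The conditional law of $\|P_Wy\|^2$ is $\mathrm{Beta}\big(\frac{d+4-t}2,\frac{d-t}2\big)$. Its mean is at least $1/2$ and its variance is at most $1/(4(d-t))$. By Chebyshev's inequality, it is below $1/4$ with probability at most $4/(d-t)$. With (10), for $t\le d/2$,

$$\mathbb E\chi_t\le\frac{8}{d-t}+\frac4{d-t}\le\frac{24}d .$$

Treat the output $\hat x$ as one more query. Then $\hat x\in R_T$ for $T=\lfloor d/1300\rfloor$. By Markov's inequality, $\sum_{t<T}\chi_t\le0.19$ with probability at least $0.9$. In that case

$$\|\hat x-x^\circ\|\ge\|x_T\|\ge0.9\|x^\circ\| .$$

Combining this with (9), with probability at least $0.7$ we have $\|\hat x-x^\star\|\ge0.65\|x^\circ\|$ and $\|x^\star\|\le1.25\|x^\circ\|$. Both claims of the theorem follow. ∎

### C.2 Proof of Corollary 3

(a) Let $s$ divide $d+2$, and put $n=(d+2)/s$. Let $S\subset\mathbb R^{2d+4}$ be spanned by the differences $e_{2j-1}-e_{2j}$ of standard basis vectors. Split these differences into $n$ groups of size $s$, and let $P_i$ project onto the span of group $i$.

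Take $\psi_i(x)=\frac L2\|P_ix\|^2$ with $L=800d^2n$. Then $\psi(x)=400d^2\|P_Sx\|^2$ and $s\kappa=800d^2(d+2)$, so Theorem 2 gives the claim. For $s=1$ this is least squares with two nonzero features per sample. All features are equally frequent, so the scaled proximal operator of sparse VR-TOS reduces to the ordinary one. Duplicating the terms makes $n$ as large as desired.

(b) Let $K^\star$ be the minimum in the statement, and let $d=\lfloor K^\star/60\rfloor$. Taking $k=p$ shows that $p\ge K^\star\ge2d+4$. Taking $k=d+1$ shows that $\lambda_{d+2}\ge(58d)^2\ge800d^2$. Let $S$ be spanned by the top $d+2$ eigenvectors of $H$. Then $\psi(x)=400d^2\|P_Sx\|^2$ satisfies the required bound, and Theorem 2 applies.

(c) Take $\psi=0$ and $h=\varphi\circ P_S$. The first choice of $\varphi$ has $L_h=800d^2$. The second has $\beta=\sqrt{10d}$, and for $\varepsilon=1/(25d)$ we get $\beta/\sqrt{\varepsilon}=\sqrt{250}\,d$. ∎

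## Appendix D Implementation aspects

**Computing a center.** A one-dimensional log-concave density of unit variance is bounded by $1$ (Lovász and Vempala, 2007). By Lemma 2, any point within Mahalanobis distance $0.1$ of the mean is therefore a center.

Let $Q$ have columns $r_1,\dots,r_{t-1}$. The ratio $\rho_t/\rho_1$ depends only on $y=Q^\top(u-u^0)$, so the mean of $\rho_t$ is

$$u^0+CQ\,(Q^\top CQ)^{+}\,\mathbb E_{\rho_t}[y].$$

The law of $y$ is explicit and log-concave, in dimension $O(K)$. Its mean can be estimated to the required accuracy in polynomial time by log-concave sampling (Lovász and Vempala, 2007), and the failure probability of these estimates adds to $\zeta$. The remaining work per round is one product with $\Sigma$, $O(pK)$ vector operations, and linear algebra in dimension $O(K)$.

**Choice of $\Sigma$.** For sparse terms with coordinate projections, $\Sigma$ is diagonal. For linear models, a pass over the data in each round can be avoided by subsampling. Put $K_0=\lceil(2\kappa)^{1/3}\rceil$, and let $\widehat H$ be the average of $LP_i$ over $O(K_0\log(p/\zeta))$ random indices. The matrix Chernoff bound (Tropp, 2012) gives $H\preceq2\widehat H+\mu K_0^2I$ with probability at least $1-\zeta$. On this event, $\Sigma=I+2\widehat H/(\mu K_0^2)$ satisfies Assumption 2.
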